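# The Exact Cost of Non-Adaptive Single Bit Sampling of Delocalized Bandlimited Graph Signals at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded signal of bandwidth $B$ on a graph with $N$ nodes is observed in Gaussian noise of known variance $\sigma^2$. Each node reports one bit, using an arbitrary quantizer chosen in advance. We determine the smallest factor by which the error must exceed the unquantized error $\sigma^2B/N$ as $\sigma\to0$ and $N/B\to\infty$. Suppose that the node strengths (leverage scores) are asymptotically equal and that $(B/N)\log_2(1/\sigma)\to\rho$. For squared error truncated at an arbitrarily large multiple of the unquantized error, the factor is $1/J(\rho)$. Here $J$ is given by a scalar variational problem that trades Shannon information against Fisher information. The factor does not depend on the graph, and it is finite exactly when $\rho<1$. For the untruncated mean-squared error, the factor is $1/J(0)\in(1.9,3.1)$ on all graphs whose largest node strength is $o(1/\log^2(1/\sigma))$.**

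***Index Terms*—graph signal processing, quantization, distributed estimation, minimax risk**

## I. Introduction

Graph signal processing deals with data indexed by the nodes of a network [1]. When the nodes are simple sensors, each may be able to report only one bit, without hearing from the others. We ask how much accuracy this costs.

For continuous-time signals, Masry studied reconstruction from the signs of noisy samples [2]. Kumar and Prabhakaran showed that, for bandlimited signals, the error decays with the sampling rate as fast as it does without quantization. They called this *precision indifference* [3]. Goyal and Kumar proved a graph version with mean-squared error $O(B/N)$ [4]. These results hold the noise level fixed. Unquantized samples give error $\sigma^2B/N$, which vanishes with $\sigma$, whereas the bound in [4] does not.

More is known for $B=1$, which is scalar mean estimation. Kipnis and Duchi showed that one bit costs a factor $\pi/2$ with feedback, and that this efficiency cannot be attained uniformly without feedback [5]. Cai and Wei found the minimax rate up to constants, using Gray codes [6]. Recent work gives order-optimal non-adaptive schemes for broad noise classes [7], [8]. In higher dimensions, non-monotone quantizers are exponentially accurate for noiseless random measurements [9]. On graphs, noise shaping gives one-bit representations when the encoder sees the whole signal [10]. We know of no result that gives the optimal constant over all non-adaptive quantizers, even for $B=1$.

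*Main contributions:* (i) For graphs with asymptotically equal node strengths, we find the exact high-SNR cost of one bit under truncated squared error (Theorem 1). It depends only on $\rho=\lim (B/N)\log_2(1/\sigma)$ and is finite exactly when $\rho<1$. The oversampling ratio $N/B$ may grow arbitrarily slowly relative to $N$. (ii) When the node strengths are small compared with $1/\log^2(1/\sigma)$, equal or not, we find the exact cost for the ordinary mean-squared error. We also give an unbiased estimator that is within a constant factor of unquantized least squares at every node (Theorem 2).

*Outline:* Sec. II collects facts about bandlimited signals. Sec. III gives the model and the theorems. Sec. IV analyzes maximum likelihood, and Sec. V proves the lower bounds. Sec. VI gives a recursive algorithm for the untruncated error. Sec. VII concludes.

## II. Review of Graph Signal Processing

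Let $u_1,\dots,u_N$ be orthonormal eigenvectors of the Laplacian of an undirected graph, ordered by increasing eigenvalue, with $u_1$ constant. Put $\mathbf U=[u_1,\dots,u_B]$ and $\mathbf P=\mathbf U\mathbf U^T$. The bandlimited signals form the range $V$ of $\mathbf P$. As in [4], the *strength* of node $i$ is $\tau_i=\mathbf P_{ii}$. We write
$$k=N/B,\qquad \tau=\max_i\tau_i .$$
Since $\sum_i\tau_i=B$, we have $k\tau\ge1$. Equality holds when $B=1$. It also holds on every vertex-transitive graph when $V$ is a sum of full eigenspaces.

For a node set $A$, the matrix $\mathbf U_A$ consists of the rows in $A$, and $1_Ah$ is $h$ with its other entries set to zero. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants. The next two facts are standard and hold for any subspace $V$.

**Proposition 1.** *If $r$ is a power of two and $r\tau\le10^{-4}$, the nodes can be divided into $r$ groups $G$, each satisfying $\frac1{2r}\mathbf I\preceq\mathbf U_G^T\mathbf U_G\preceq\frac2r\mathbf I$.*

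*Proof.* Vectors with $\sum v_iv_i^T=\mathbf I$ and $\|v_i\|^2\le\delta$ can be split into two sets whose sums are within $\frac{13}2\sqrt\delta$ of $\mathbf I/2$ in operator norm [11]. The split can be found in polynomial time [12]. Apply this repeatedly, whitening each group first. Inductively, a group at depth $j$ has $\delta\le2^{j+1}\tau$. The relative errors therefore sum to at most
$$13\sum_{j<\log_2r}\sqrt{2^{j+1}\tau}\le45\sqrt{r\tau}<\tfrac12 .\qquad\square$$

**Proposition 2.** *Let $e\in V$ and $\delta>0$. Some sum $s$ of at most $\tau\|e\|^2/\delta^2$ signed columns of $(\delta/\tau)\mathbf P$, with repetitions allowed, satisfies $\|e-s\|_\infty\le\delta$.*

*Proof.* This is the perceptron argument. If $|e_i|>\delta$, subtract column $i$ with the sign of $e_i$. This lowers $\|e\|^2$ by at least $\delta^2/\tau$. Repeat. □

## III. Signal and Sampling Model

The signal $g\in V$ satisfies $\|g\|_\infty\le1$. The noise variables $W_i$ are independent $\mathcal N(0,\sigma^2)$. A *scheme* is a family of measurable functions $q_i:\mathbb R\to[0,1]$. Node $i$ reports $X_i=1$ with probability $q_i(g_i+W_i)$, and $X_i=0$ otherwise, using its own independent coin. The family may be random and may depend on $V$ and $\sigma$. It is independent of the signal and the noise, and it is known to the estimator. Dithered comparators are a special case.

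For $0<M\le\infty$, define the normalized minimax error
$$R_M=\inf_{\text{scheme},\,\hat g}\ \sup_g\ \frac1N\sum_{i=1}^N\mathbb E\min\Big\{\frac{(\hat g_i-g_i)^2}{\sigma^2B/N},\,M\Big\}.$$
Thus $R_\infty$ is the ratio of the best single-bit mean-squared error to that of unquantized least squares.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $H_2$ be the binary entropy in bits.

**Definition 1.** *For $q:\mathbb R\to[0,1]$, put $p=q*\varphi$ and*
$$\iota_q=1-H_2(p),\qquad j_q=\frac{(p')^2}{p(1-p)},$$
*with $0/0=0$. Let $\mathcal S$ be the closure of the set of period averages of $(\iota_q,j_q)$, over all periodic $q$. For $0\le\rho\le1$, define*
$$J(\rho)=\max\{j:(\iota,j)\in\mathcal S,\ \iota\ge\rho\}.$$
*Set $J(\rho)=0$ for $\rho>1$.*

The quantity $\iota_q$ measures how well a bit can separate distant signal values. The Fisher information $j_q$ measures how well it separates nearby values.

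**Proposition 3.** *The set $\mathcal S$ is compact and convex. The average of $(\iota_q,j_q)$ over an interval of length $T$ is within $o(1)$ of $\mathcal S$ as $T\to\infty$, uniformly in $q$ and the interval. The function $J$ is continuous and nonincreasing, and on $[0,1]$,*
$$0.324\,(1-\rho)\le J(\rho)\le\min\{0.522,\ (2\ln2)(1-\rho)\}.$$

*Proof.* Let $a=\Phi^{-1}(p)$. The Neyman–Pearson lemma gives $|p'|\le\varphi(a)$. Combining this with the inequality $4\Phi(a)(1-\Phi(a))\ge e^{-2a^2/\pi}$ [13] gives
$$j_q\le\tfrac2\pi\big(2\pi (p')^2\big)^{1-2/\pi}.\tag{1}$$
So $(\iota_q,j_q)$ is a bounded, uniformly continuous function of $(p,p')$ on the set $|p'|\le\varphi(\Phi^{-1}(p))$.

Changing $q$ far from a point changes $(p,p')$ very little at that point. Hence changing $q$ outside a long interval changes the averages over that interval by $o(1)$. Extending the restriction of $q$ periodically proves the second assertion. Alternating long stretches of two quantizers proves convexity.

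The choice $q=0$ gives $(1,0)\in\mathcal S$. Thus $J$ is concave and upper semicontinuous on $[0,1]$, and hence continuous there.

For the square wave of half-period 4, the function $2p-1$ moves between values beyond $\pm0.9088$ over a distance of 4. Since $j_q=((\arcsin(2p-1))')^2$, the Cauchy–Schwarz inequality gives $J(0)\ge0.57^2>0.324$. Concavity now gives the lower bound.

For periodic $q$, Parseval's identity bounds the average of $(p')^2$ by $\frac14\max_\omega\omega^2e^{-\omega^2}=1/(4e)$. By (1) and Jensen's inequality, $J(0)\le\frac2\pi(\frac\pi{2e})^{1-2/\pi}<0.522$.

Finally, replace $\varphi$ by a Gaussian density of variance $v$. The derivative in $v$ of the average of $(\ln 2)H_2(p)$ is half the average of $j_q$. The latter is nonincreasing in $v$, because $j_q$ is convex in $(p,p')$. Integrating over $0<v<1$ gives the remaining bound. □

**Theorem 1.** *Consider any sequence of graphs, bandwidths and noise levels with*
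$$\sigma\to0,\qquad k\to\infty,\qquad k\tau\to1,\qquad k^{-1}\log_2(1/\sigma)\to\rho\in[0,\infty).$$
*Then, with inner limits taken along the sequence,*
$$\lim_{M\to\infty}\liminf R_M=\lim_{M\to\infty}\limsup R_M=\frac1{J(\rho)}.$$
*This value is finite if and only if $\rho<1$.*

**Theorem 2.** *Let $0<\sigma\le1$ and $L=\lceil\log_2(2/\sigma)\rceil$.*

*(a) There are universal constants $c,C$ such that, if $\tau L^2\le c$, some scheme has an unbiased estimator with $\operatorname{Cov}(\hat g)\preceq C\sigma^2\mathbf P$. The same scheme and estimator work for all independent zero-mean noise with $\mathbb E|W_i|^3\le2\sigma^3$.*

*(b) For Gaussian noise, if $\sigma\to0$ and $\tau L^2\to0$, then $R_\infty\to1/J(0)$.*

## IV. Quantizer Design and Signal Estimation

This section proves the upper bound in Theorem 1. The same bits must locate the signal among distant alternatives and then estimate it finely. The main difficulty is that an alternative can be far from the truth at some nodes and close to it at all the others.

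### A. The quantizers

Fix $\rho<1$ and $0<\eta<J(\rho)$. By Proposition 3, some periodic $q$ has averages exceeding $\rho$ and $J(\rho)-\eta$, respectively. After shrinking it slightly toward $1/2$, we may assume that $q$ is bounded away from 0 and 1.

Let $T$ be a large multiple of its period. Take $\xi$ uniform on $[0,T]$ and independent fair signs $(s_n)_{n\in\mathbb Z}$, and set
$$Q(x)=\tfrac12+s_{\lfloor(x+\xi)/T\rfloor}\big(q(x+\xi)-\tfrac12\big).$$
This random function is stationary. Complementing a quantizer preserves $(\iota_q,j_q)$. So, for large $T$,
$$I_0:=\mathbb E\,\iota_Q(0)>\rho,\qquad J_0:=\mathbb E\,j_Q(0)>J(\rho)-\eta .$$
Node $i$ uses $q_i(x)=Q_i(x/\sigma)$, where the $Q_i$ are independent copies of $Q$. Constants in this section may depend on $\rho$ and the law of $Q$.

Let $f_i(x)$ be the likelihood of the observed bit $X_i$ at the signal value $g_i+\sigma x$. Put
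$$\lambda_i(x)=\ln\frac{f_i(x)}{f_i(0)},\qquad \psi_i=\lambda_i'(0),\qquad D(x)=-\mathbb E\lambda_i(x).$$
By stationarity, the functions $f_i$ are i.i.d. and their law does not depend on $g$. The function $\ln f_i$ and its first three derivatives are uniformly bounded. Moreover,
$$\mathbb E\psi_i=0,\qquad \mathbb E\psi_i^2=J_0,\qquad \mathbb E\ln(2f_i(0))=I_0\ln2 .$$

Let $\Gamma$ be the covariance function of $Q*\varphi$. Then $\Gamma(0)>0$, and $\Gamma(x)\to0$ as $|x|\to\infty$. Also $\Gamma(x)<\Gamma(0)$ for $x\ne0$, since equality would make $\Gamma$ periodic. Pinsker's inequality gives $D(x)\ge4(\Gamma(0)-\Gamma(x))$. Together with Taylor's formula, this yields
$$D(x)=\tfrac12J_0x^2+O(|x|^3),\qquad D(x)\ge c\min\{x^2,1\}.\tag{2}$$
Put $b=\frac13(I_0-\rho)\ln2$. Since $\mathbb E[2f_i(x)]=1+4\Gamma(x)$, there is $\Lambda\ge1$ such that
$$\mathbb E[2f_i(x)]\le e^b\qquad\text{for }|x|\ge\Lambda.\tag{3}$$

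### B. The estimator

Let $\hat g$ maximize the likelihood over $\{g'\in V:\|g'\|^2\le4N\}$. Write
$$\hat h=(\hat g-g)/\sigma,\qquad \ell(h)=\sum_i\lambda_i(h_i),\qquad z=\mathbf P\psi/J_0 .$$
Since $\|z\|\le C\sqrt N$, the signal $g+\sigma z$ is feasible for small $\sigma$. Therefore
$$\|\hat h\|^2\le9N/\sigma^2,\qquad \ell(\hat h)\ge\max\{0,\ell(z)\}.\tag{4}$$
We use no other property of $\hat h\in V$.

Running the scheme independently on disjoint copies of the problem preserves (4), $k$, $\tau$ and the expected average loss. We may thus assume $B\ge k$.

### C. The nodes with large errors

Put $\mathcal E(h)=\sum_i\min\{h_i^2,1\}$. Say that a set $A$ *fits* $h$ if $|h_i|\ge\Lambda$ on $A$ and $|h_i|\le\Lambda+2$ off $A$. The next result shows that few such sets are needed, however large the entries of $h$ are.

**Proposition 4.** *For $B\le t\le2N$, there is a family $\mathcal A_t$ of sets of size at most $t$, with $\ln|\mathcal A_t|\le Ct(\ln k)/k$, such that every $h\in V$ with $\mathcal E(h)\le t$ is fitted by some $A\in\mathcal A_t$.*

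*Proof.* Apply Proposition 1 with $r$ as large as allowed, so that $r\asymp k$. Some group $G$ contributes at most $t/r$ to $\mathcal E(h)$. Let $S=\{i\in G:|h_i|>1\}$, so that $|S|\le t/r$.

Let $\mathbf T_G$ be least-squares reconstruction from the entries in $G$. Its squared norm is at most $2r$. Hence
$$h=\mathbf T_G(1_Sh)+e,\qquad e\in V,\quad\|e\|^2\le2t .$$
Apply Proposition 2 to $e$ with $\delta=1$. We obtain a vector $s$ with $\|h-s\|_\infty\le1$ that lies in the span of at most $t/r$ columns of $\mathbf T_G$ and at most $2\tau t$ columns of $\mathbf P$. The set $A=\{i:|s_i|>\Lambda+1\}$ fits $h$, and so $|A|\le t$.

Each such span has dimension at most $d=\lceil Ct/k\rceil$, and there are at most $r(eN/d)^{2d}$ of them. Within one span, $A$ is determined by a face of an arrangement of $2N$ affine hyperplanes. There are at most $(CN/d)^d$ faces. The count follows from $N/d\le Ck^2$ and $t\ge k$. □

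### D. A uniform expansion of the likelihood

**Proposition 5.** *With probability tending to one, the following holds for every $h\in V$ with $\|h\|^2\le9N/\sigma^2$. There is a set $A$ fitting $h$ such that, with $y=1_{A^c}h$,*
$$\sum_{i\in A}\lambda_i(h_i)\le-b|A|+\epsilon_k\,(B+\mathcal E(h)),\tag{5}$$
$$\Big|\sum_{i\notin A}\lambda_i(h_i)-J_0\langle z,y\rangle+\sum_iD(y_i)\Big|\le\epsilon_k\,(B+\mathcal E(h)).\tag{6}$$
*Here $\epsilon_k=Ck^{-1/4}\sqrt{\ln k}$.*

*Proof.* Put $\delta=k^{-1/4}$. Fix $t\in\{B,2B,4B,\dots\}$ with $t\le2N$, and fix $A\in\mathcal A_t$. Let $\mathcal H$ be the set of $h\in V$ fitted by $A$ with $\mathcal E(h)\le t$ and $\|h\|^2\le9N/\sigma^2$. On $\mathcal H$ we have $\|y\|_\infty\le C$ and $\|y\|^2\le Ct$.

Diagonalize the quadratic form $\|1_Ah\|^2$ on $V$. Its eigenvalues $\mu_j\in[0,1]$ satisfy
$$\sum_j\mu_j=\sum_{i\in A}\tau_i\le\tau|A|.$$
Write $h=h'+h''$, where $h'$ is the component along the eigenvectors with $\mu_j>\delta^2$. These span a space of dimension at most $\tau t/\delta^2\le C\delta^2t$. The eigenvectors remain orthogonal when restricted to $A$ or to $A^c$. Therefore
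$$\|1_{A^c}h'\|^2\le Ct,\qquad\|h''\|^2\le Ct,\qquad\|1_Ah''\|^2\le C\delta^2t.\tag{7}$$

*Nodes in $A$.* The eigenvector coordinates $x_j$ of $h'$ lie in the ellipsoid
$$\sum_j(1-\mu_j+\sigma^2/k)\,x_j^2\le Ct .$$
The weighted AM–GM inequality gives $1-\mu_j+\sigma^2/k\ge(\sigma^2/k)^{\mu_j}$. By comparing volumes, the ellipsoid can be covered by $n$ balls of radius $\delta\sqrt t$, where
$$\ln n\le\tfrac12\tau|A|\ln(k/\sigma^2)+C\delta^2t\ln k\le\tau|A|\ln(1/\sigma)+C\delta t .$$
Assign each $h\in\mathcal H$ to a ball containing $h'$, and choose one representative $\tilde h\in\mathcal H$ for each ball used. By (7) and $|A|\le t$,
$$\sum_{i\in A}|h_i-\tilde h_i|\le C\delta t .$$

By (3), Markov's inequality and a union bound, with probability at least $1-e^{-\delta t}$ every representative satisfies
$$\sum_{i\in A}\ln(2f_i(\tilde h_i))\le b|A|+\ln n+\delta t .$$
By Hoeffding's inequality, with probability at least $1-e^{-c\delta^2t}$,
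$$\sum_{i\in A}\ln(2f_i(0))\ge|A|I_0\ln2-\delta t .$$
These two steps are the threshold argument of channel coding. Eventually $\tau\ln(1/\sigma)\le\rho\ln2+b$. Subtracting the two bounds and using the Lipschitz property of $\ln f_i$ gives
$$\sum_{i\in A}\lambda_i(h_i)\le-b|A|+C\delta t\qquad\text{for all }h\in\mathcal H.$$

*Nodes outside $A$.* Put $r_i(x)=\lambda_i(x)+D(x)-\psi_ix$. These functions are independent and centered, and $|r_i'(x)|\le C|x|$. The expression inside the absolute value in (6) is
$$Z(y)=\sum_i\big[r_i(y_i)+\psi_i\,((\mathbf I-\mathbf P)y)_i\big].$$
Let $\omega(y)_i=y_i|y_i|$. By Hoeffding's inequality, $Z$ has sub-Gaussian increments for the metric
$$d(y,\tilde y)=\|\omega(y)-\omega(\tilde y)\|+\|(\mathbf I-\mathbf P)(y-\tilde y)\|\le C\|y-\tilde y\|.$$
The index set, with $0$ added, lies in a ball of radius $C\sqrt t$ in a space of dimension at most $B$. Its log covering number at radius $u\sqrt t$ is therefore at most $B\ln(C/u)$ for $u\le1$.

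At radius $C\delta\sqrt t$ there is a better bound. Cover the vectors $1_{A^c}h'$ in Euclidean norm at radius $\delta\sqrt t$. Cover the vectors $h''$ in maximum norm at radius $\delta$, using Proposition 2. The second cover has at most $\binom{2N+m}{m}$ elements, with $m=\lceil C\delta^2t\rceil$. Both covers have log size at most $C\delta^2t\ln k$.

Suppose that $h$ and $\tilde h$ share a cell in both covers. Since
$$|\omega(y)_i-\omega(\tilde y)_i|\le(|y_i|+|\tilde y_i|)\,|y_i-\tilde y_i|,$$
the first term of $d(y,\tilde y)$ is at most $C\delta\sqrt t$. So is the second, by (7) and the identity $(\mathbf I-\mathbf P)1_{A^c}h''=-(\mathbf I-\mathbf P)1_Ah''$.

Dudley's inequality [14, Theorem 8.1.6] bounds $\sup|Z|$, with probability at least $1-2e^{-v^2}$, by a constant times the sum of the entropy integral and $v$ times the diameter. Taking $v=\delta\sqrt t$ gives
$$\sup|Z|\le C\sqrt t\Big(\int_0^{C\delta}\sqrt{B\ln(C/u)}\,du+\delta\sqrt{t\ln k}\Big)\le C\delta t\sqrt{\ln k}.$$

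*Union bound.* By Proposition 4, the total failure probability over all $t$ and $A$ is at most
$$\sum_t4\exp\big(Ct(\ln k)/k-ct/\sqrt k\big).$$
This tends to zero because $t\ge B\ge k$. For a given $h$, use the smallest level $t\ge\mathcal E(h)$, which is at most $B+2\mathcal E(h)$. □

### E. Proof of the upper bound in Theorem 1

We have $\mathbb E\|z\|^2=B/J_0$ and $\mathbb E\sum_i|z_i|^3\le C\sqrt\tau B=o(B)$. Any set $A$ fitting $z$ satisfies $|A|\le\sum_{i\in A}z_i^2\le\sum_i|z_i|^3$. Hence (2), (6) and the boundedness of $\lambda_i$ give
$$\ell(z)\ge\tfrac12J_0\|z\|^2-o_P(B).\tag{8}$$

Now let $A$ and $y$ belong to $\hat h$. By (5) and (6),
$$\ell(\hat h)\le J_0\langle z,y\rangle-\sum_iD(y_i)-b|A|+2\epsilon_k\big(B+\|y\|^2+|A|\big).\tag{9}$$
Since $\ell(\hat h)\ge0$ and $D(y_i)\ge cy_i^2$, this forces $\|y\|^2+|A|=O_P(B)$.

For $|x|\le\Lambda+2$ and all real $w$,
$$D(x)-J_0wx+\tfrac12J_0w^2\ge c(x-w)^2-C|w|^3.\tag{10}$$
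To see this, fix a small $x_0>0$. For $|x|\le x_0$, use (2) and $|x|^3\le8|w|^3+4x_0(x-w)^2$. For $|x|>x_0$, the positive lower bound on $D$ handles small $w$, and the cubic term handles all other $w$.

Combining $\ell(\hat h)\ge\ell(z)$ with (8)–(10) gives $\|y-z\|^2+|A|=o_P(B)$. Therefore
$$\sum_i\min\{(\hat h_i-z_i)^2,1\}=o_P(B).\tag{11}$$
For any $\gamma>0$,
$$\min\{k\hat h_i^2,M\}\le(1+\gamma)kz_i^2+(1+1/\gamma)\min\{k(\hat h_i-z_i)^2,M\}.$$
The average over nodes of the last minimum is bounded by $M$, and it tends to zero in probability by (11). All estimates are uniform in $g$. Hence $\limsup R_M\le(1+\gamma)/J_0$. Letting $\gamma,\eta\to0$ gives $\limsup R_M\le1/J(\rho)$ for every finite $M$. □

## V. Lower Bounds for All Quantizers

Fix any scheme. Draw $g=\zeta\mathbf 1+\mathbf U\theta$, where $\zeta$ is uniform on $[-\frac12,\frac12]$ and $\theta$ is independent of $\zeta$, with density
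$$\pi(\theta)\propto\prod_i\beta((\mathbf U\theta)_i),\qquad\beta(s)=(1-4s^2)_+^4 .$$
This signal is admissible because $u_1$ is constant. Reveal $\zeta$ to the estimator.

By Prékopa's theorem on log-concave marginals, $(\mathbf U\theta)_i$ has density $\beta$ times an even log-concave function. The function $(-\ln\beta)''$ increases in $|s|$ and is integrable against $\beta$. Its mean under this marginal is therefore at most its mean under the normalized density $\beta$. So the Fisher information matrix of $\pi$ has trace
$$\sum_i\tau_i\,\mathbb E\big[(-\ln\beta)''((\mathbf U\theta)_i)\big]\le CB.\tag{12}$$

Let $(I_i,J_i)$ be the expectation of $(\iota,j)$ for the quantizer $x\mapsto q_i(\sigma x)$, evaluated at $g_i/\sigma$. Given $\theta$ and the quantizers, $g_i/\sigma$ is uniform on an interval of length $1/\sigma$. By Proposition 3, every $(I_i,J_i)$ is within $o(1)$ of $\mathcal S$. So is their average $(\bar I,\bar J)$.

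*Fisher information.* Suppose the estimator also receives $Y=g+a\sigma\mathbf PZ'$, where $Z'$ is an independent standard normal vector. The van Trees inequality [15] bounds the Bayes squared error below by $B^2$ divided by the trace of the total Fisher information. For every estimator $\tilde g$, it gives
$$\frac{\mathbb E\|\tilde g-g\|^2}{\sigma^2B}\ge\Big(\frac1B\sum_i\tau_iJ_i+a^{-2}+C\sigma^2\Big)^{-1}.\tag{13}$$
Let $a\to\infty$ and use $J_i\le J(0)+o(1)$. On any sequence of graphs with $\sigma\to0$, we obtain
$$\liminf R_\infty\ge1/J(0).\tag{14}$$

For a comparator, $j_q$ is integrable, so $J_i=O(\sigma)$. Thus (13) also shows that comparators lose a factor of at least $c/\sigma$, whatever dither is used.

*Proof of the lower bound in Theorem 1.* Fix $M$ and put $\varepsilon=\sigma\sqrt{M/k}$. Let $\hat g$ have normalized truncated risk $R$. Put $\alpha_i=\Pr(|\hat g_i-g_i|>\varepsilon)$, so that $\sum_i\alpha_i\le NR/M$.

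Write $\mathsf H$ for differential entropy, always conditioned on $\zeta$ and the quantizers. The Gaussian maximizes neither side of what follows; we need only two standard inequalities. Stam's inequality states that $\mathsf H(\theta)\ge\frac B2\ln(2\pi eB/F)$, where $F$ is the trace in (12). Hence $\mathsf H(\theta)\ge-CB$. The entropic Brascamp–Lieb inequality [16] states that $\mathsf H(\theta)\le\sum_ic_i\mathsf H(\langle n_i,\theta\rangle)$ whenever the $n_i$ are unit vectors with $\sum_ic_in_in_i^T=\mathbf I$ and $c_i\ge0$. Applied to the posterior and the normalized rows of $\mathbf U$, it gives
$$\mathsf H(\theta\mid X)\le\sum_i\tau_i\Big(\mathsf H(g_i\mid X)+\tfrac12\ln\frac1{\tau_i}\Big).$$

Conditioning on whether the error exceeds $\varepsilon$ shows that $\mathsf H(g_i\mid X)\le\ln4+(1-\alpha_i)\ln\sigma$ once $k\ge M$. Jensen's inequality gives $\sum_i\tau_i\ln(1/\tau_i)\le B\ln k$. The bits are independent given the signal and the quantizers, so they carry at most $N\bar I\ln2$ nats about $\theta$. Therefore
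$$N\bar I\ln2\ge\Big(B-\tau\sum_i\alpha_i\Big)\ln(1/\sigma)-CB\ln k .$$
Since $k\tau\to1$, this gives $\bar I\ge\rho(1-R/M)-o(1)$. Consequently,
$$\frac1B\sum_i\tau_iJ_i\le k\tau\bar J\le J\big(\rho(1-R/M)\big)+o(1).\tag{15}$$

To apply (13), set $\tilde g_i=\hat g_i$ if $|\hat g_i-Y_i|\le\varepsilon/2$, and $\tilde g_i=Y_i$ otherwise. With $v_i=Y_i-g_i$, checking the two cases gives
$$(\tilde g_i-g_i)^2\le\min\{(\hat g_i-g_i)^2,\varepsilon^2\}+9v_i^2\,\mathbb 1(|v_i|>\varepsilon/4).$$
The Gaussian fourth moment bounds the normalized mean of the last term by $Ca^4/M$. Put $R(M)=\liminf R_M$. Then (13) and (15) give
$$R(M)+\frac{Ca^4}M\ge\frac1{J\big(\rho(1-R(M)/M)\big)+a^{-2}} .$$
The function $R(M)$ is nondecreasing. If it is unbounded, the lower bound holds. Otherwise let $M\to\infty$ and then $a\to\infty$ to get $\lim_MR(M)\ge1/J(\rho)$. In particular, $R(M)$ is unbounded when $\rho\ge1$. □

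## VI. A Recursive Algorithm for the Untruncated Error

The untruncated error is sensitive to rare large mistakes. We control these with a bit that can be decoded without bias around any guess made later. Decoding periodic bits at many scales relative to a guess is an idea used for scalar means in [8]. The following version suits our recursion.

**Proposition 6.** *There is a random quantizer with the following property. Let $x,x_0\in[-1,1]$, and let $W$ have mean zero and $\mathbb E|W|^3\le2\sigma^3$. From the bit of $x+W$ and the guess $x_0$, one can compute $Y$ with*
$$\mathbb EY=x,\qquad\operatorname{var}Y\le C_1\big(\sigma^2+L(x-x_0)^2\big),$$
*where $C_1$ is universal. The quantizer does not depend on $x_0$.*

*Proof.* Take $\xi$ uniform on $[0,1]$ and an independent $\Delta>0$ with density
$$\nu(\Delta)=\frac{\sigma}{2(\sigma+\Delta)^2}+\frac{\mathbb 1(\Delta\le16)}{2(\sigma+\Delta)\ln(1+16/\sigma)} .$$
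The bit is the parity of $\lfloor(x+W)/\Delta+\xi\rfloor$. Let $u$ be the fractional part of $x_0/\Delta+\xi$. It is uniform and independent of $\Delta$. With $e=x+W-x_0$, the decoder can tell whether $\lfloor u+e/\Delta\rfloor$ is odd.

Let $w=-1$ on $[\frac14,\frac12)$, $w=1$ on $[\frac12,\frac34]$, and $w=0$ elsewhere. Put
$$F(u)=\sum_{n\ge1\text{ odd}}\frac1{(n-u)(n+1-u)},\qquad c_0=\int wF .$$
Since $F$ is increasing, $c_0>0$. Define
$$Y=x_0+\frac{w(u)\,\mathbb 1(\lfloor u+e/\Delta\rfloor\text{ is odd})}{c_0\,\nu(\Delta)} .$$
The values of $\Delta$ that give an odd integer have total length $eF(u)$ if $e>0$, and $|e|F(1-u)$ if $e<0$. Since $w(1-u)=-w(u)$ almost everywhere, $\mathbb E[Y\mid W]=x+W$.

The correction vanishes unless $\Delta\le4|e|$. Thus
$$\mathbb E[(Y-x_0)^2\mid W]\le C\int_0^{4|e|}\frac{d\Delta}{\nu(\Delta)} .$$
If $|e|\le\sigma+2|W|$, the first term of $\nu$ bounds this by $C(\sigma+|W|)^3/\sigma$, whose mean is $O(\sigma^2)$. Otherwise $\sigma<|e|\le2|x-x_0|\le4$, and the second term gives $CL(x-x_0)^2$. □

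*The recursion.* Take $r\ge2L$ groups from Proposition 1, where $8C_1rL\tau\le1$. Start with the guess $0$ at every node. At each step, take an unused group, form the variables $Y_i$ from the current guesses, and fit a signal in $V$ by least squares. Clip the fit to $[-1,1]$ to obtain the next guesses. The nodes use independent quantizers, and only the decoder adapts.

Suppose every guess has mean-squared error at most $v$. Given the earlier groups, the $Y_i$ are independent and unbiased. So the new fit is unbiased, with covariance at most $2rC_1(\sigma^2+Lv)\mathbf P$. The next value of $v$ is at most $(v+\sigma^2/L)/4$.

Starting from $v\le1$, we reach $v\le\sigma^2/L$ after $2L-1$ steps. After $2L$ steps this bound still holds, and the guess at node $i$ also has mean-squared error at most
$$4C_1r\tau_i\sigma^2.\tag{16}$$

*Proof of Theorem 2.* (a) Choose a power of two $r\in[4L,8L)$ and run $2L$ steps. The unused groups together have Gram matrix at least $\mathbf I/4$. One more fit on their union, without clipping, is unbiased and has covariance at most $8C_1\sigma^2\mathbf P$.

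(b) Choose powers of two $r$ with $r/L\to\infty$ and $r^2\tau\to0$. Run five recursions on disjoint groups, and let $m_i$ be the median of their guesses at node $i$. Put $e_i=(m_i-g_i)/\sigma$. By (16) and Chebyshev's inequality, $\Pr(|e_i|>s)\le10(Cr\tau_i/s^2)^3$. Hence $\mathbb Ee_i^4\le Cr^2\tau_i^2$.

The remaining nodes have Gram matrix at least $(1-20L/r)\mathbf I$. Give them the quantizers of Sec. IV-A with $\rho=0$, and form
$$Y_i=m_i+\sigma\lambda_i'(e_i)/J_0 .$$
This is computable, because $\lambda_i'(e_i)$ is the rescaled score at $m_i$. Given the medians, the $Y_i$ are independent, with bias $O(\sigma e_i^2)$ and variance at most $\sigma^2(1/J_0+C|e_i|)$. Least squares on these nodes therefore gives
$$\mathbb E\|\hat g-g\|^2\le(1+o(1))\,\sigma^2\sum_i\Big(\frac{\tau_i}{J_0}+C\tau_i\mathbb E|e_i|+C\,\mathbb Ee_i^4\Big)=(1+o(1))\frac{\sigma^2B}{J_0}.$$
Since $J_0$ can be arbitrarily close to $J(0)$, the bound (14) completes the proof. □

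## VII. Conclusions

Precision indifference can hold at high SNR without feedback, although comparators cannot achieve it. On graphs with asymptotically equal node strengths, the exact cost under truncated squared error is $1/J(\rho)$. It is finite as soon as the oversampling ratio exceeds $\log_2(1/\sigma)$ by a fixed factor. Under the condition $\tau\log^2(1/\sigma)\to0$, the cost for the ordinary mean-squared error is $1/J(0)$. This is strictly larger than the factor $\pi/2$ available with feedback in the scalar problem.

Two questions remain open. We have not evaluated $J$ in closed form. We have also not determined the untruncated error when the oversampling ratio lies between the orders $\log(1/\sigma)$ and $\log^2(1/\sigma)$.
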